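# Recursive Fisher Scoring: Algorithm Design, Convergence Analysis, and the Sampling Complexity of Maximum Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many model samples are needed to compute a maximum likelihood or maximum entropy fit of a $d$-dimensional exponential family with an intractable normalizing constant. Existing finite-sample bounds grow polynomially with the parameter range $R$ or with a condition number. We propose *Recursive Fisher Scoring* (RFS), which builds on the use of the empirical Fisher matrix as a Hessian surrogate by Kong, Chen, Zhang and Mou (2026). For every family with bounded statistics, RFS reaches accuracy $\varepsilon$ with probability $1-\delta$ from
$$O\big((d+\log(1/\delta))/\varepsilon\big)+d\cdot\mathrm{polylog}(d,R,1/\delta)$$
samples. It needs no curvature or interiority assumption. We prove that the first term is optimal up to a universal constant and the second up to logarithmic factors. We also give a version that uses one Markov chain transition per data point in place of an exact sampler.

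## 1 Introduction

Exponential families with intractable normalizing constants include fully visible Boltzmann machines (Ackley et al., 1985), Markov random fields (Younes, 1988) and random graph models (Hummel et al., 2012). Given a finite base measure $\nu$, a statistic $\phi(x)\in\mathbb R^d$, a target $m\in\mathbb R^d$ and a convex body $\Theta$, fitting the family $p_\theta(dx)\propto e^{\langle\theta,\phi(x)\rangle}\nu(dx)$ means solving
$$\min_{\theta\in\Theta}\ f(\theta):=\log\int e^{\langle\theta,g(x)\rangle}\nu(dx),\qquad g(x):=\phi(x)-m. \tag{1}$$
When $m$ is a data average, $f$ is the average negative log-likelihood. In general, $f$ is the dual objective for maximizing entropy subject to $\mathbb E\phi=m$. For a minimizer $\theta^*$, the excess $f(\theta)-f(\theta^*)$ is at least $\mathrm{KL}(p_{\theta^*}\|p_\theta)$, with equality when $p_{\theta^*}$ matches the target moments.

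The learner knows $\phi$, $m$ and $\Theta$, but accesses $\nu$ only through a *sampler*: one call takes $\theta\in\Theta$ and returns a fresh $x\sim p_\theta$. The vector $g(x)$ is then an unbiased gradient of $f$.

For a fixed nondegenerate family, classical asymptotics give a cost of order $d/\varepsilon$ as $\varepsilon\to0$. The known finite-sample guarantees are much weaker. They are polynomial in the parameter range, or inversely proportional to the smallest Hessian eigenvalue, which can be exponentially small at low temperature. To our knowledge, the minimax question has remained open:

> *Do $O(d/\varepsilon)$ sampler calls suffice for every exponential family, however badly conditioned?*

We show that they do, after a burn-in that is nearly linear in $d$.

Our starting point is the work of Kong et al. (2026) on bilevel optimization. For a well-specified likelihood, they replace the Hessian by the empirical Fisher information matrix (EFIM), the average outer product of gradients that have already been sampled. Problem (1) has the same structure, since $\nabla^2f=\mathbb E_\theta[gg^\top]$ at a stationary point. Their operator-norm guarantee requires strong convexity. We use the finite-step form of the same identity,
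$$\mathbb E_{x\sim p_\theta}\,e^{\langle\theta'-\theta,g(x)\rangle}=e^{f(\theta')-f(\theta)}, \tag{2}$$
to show that a clipped EFIM model is reliable on a whole sublevel set, whatever its shape.

**Contributions.**

1. *Algorithm.* RFS takes damped Fisher scoring steps whose trust region is a sublevel set of the unknown objective. Each step is another instance of the fitting problem at much lower accuracy, and is solved recursively.
2. *Theory.* We prove a conditioning-free guarantee for the EFIM model (Theorem 1), the resulting sample bound (Theorem 2), and a lower bound matching its leading term (Theorem 3). Theorem 4 treats single Markov chain transitions.

For example, take $N\ge d$ data points and $\varepsilon=d/N$. Then $O(N)+\tilde O(d)$ model samples bring the total log-likelihood within $d$ of its maximum over $\Theta$.

## 2 Related Works

### 2.1 Simulation-Based Fitting

**Table 1.** Sampler calls for problem (1) at constant confidence. Here $\|g\|\le G$, $D=\operatorname{diam}\Theta$, $\nabla^2f\succeq\mu I$ on $\Theta$, and one may take $R=\max\{3,GD\}$. The MetaGrad entry is our deduction: (2) implies its Bernstein condition with constant $O(GD)$.

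| Method | Sampler calls | Extra requirement |
|---|---|---|
| SGD (Nemirovski et al., 2009) | $O(G^2D^2/\varepsilon^2)$ | none |
| SGD (Rakhlin et al., 2012) | $O(G^2/(\mu\varepsilon))$ | $\mu>0$ |
| MetaGrad (van Erven and Koolen, 2016) | $\tilde O(dGD/\varepsilon)$ | none |
| Averaging (Polyak and Juditsky, 1992) | $O(d/\varepsilon)$ as $\varepsilon\to0$ | fixed family, nondegenerate interior optimum |
| **RFS** | $O(d/\varepsilon)+d\,\mathrm{polylog}(d,R)$ | none |
| **Lower bound** | $\Omega(d/\varepsilon+d\log R/\log(2d))$ | |

**Monte Carlo likelihood.** Geyer and Thompson (1992) optimize an importance sampling estimate of (2) near the simulated parameter. Hummel et al. (2012) use a quadratic approximation and partial steps. These are the closest algorithms to RFS, but they come without a uniform sample bound.

**Maximum entropy computation.** Singh and Vishnoi (2014) give polynomial-time algorithms from counting oracles for targets in the interior of the moment polytope. Straszak and Vishnoi (2019) bound the norm of near-optimal parameters, including for boundary targets. Their bounds supply a set $\Theta$ for our results.

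### 2.2 Cutting Planes and Fast Rates

Our base solver uses the accuracy certificates of Nemirovski et al. (2010). It also uses the observation of Marsden et al. (2025) that a noisy cut only needs to be accurate in the direction of the optimum. Their bounds for general noise scale as $\varepsilon^{-2}$.

Identity (2) implies a central condition in the sense of van Erven et al. (2015), and our analysis uses localization (Bartlett et al., 2005). Puchkin and Zhivotovskiy (2023) obtain $d/n$ rates without logarithms for empirical minimization of bounded exp-concave losses. In their setting one sample represents the objective on the whole domain, whereas a sample from $p_\theta$ represents it only locally.

### 2.3 Empirical Fisher Methods

Gradient outer products serve as curvature in Berndt et al. (1974), natural gradient descent (Amari, 1998) and the Online Newton Step (Hazan et al., 2007). Kong et al. (2026) quantify their convergence to the Hessian along an SGD trajectory and apply this to hypergradients. They do not consider fitting from a sampler.

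## 3 Recursive Fisher Scoring Algorithm

The recursion handles objectives $P=f+h$, where $h$ is a known, convex, continuously differentiable function. Write $\operatorname{gap}_h(\theta)=P(\theta)-\min_\Theta P$. Each $h$ comes with a known number $R_h\ge3$ such that
$$|\langle g(x)+\nabla h(\theta),\theta'-\theta''\rangle|\le R_h\qquad\text{for all }x\text{ and all }\theta,\theta',\theta''\in\Theta.$$

Fix $a\in(0,1]$. For an integer $L\ge8$, put
$$Q=\frac{e^{L-1}}{4096L^2},\qquad \Lambda=32LQ,\qquad K=4L^2 .$$
Choose $L$, depending only on $a$, so large that
$$2K+1\le Q^{c},\qquad c:=\frac{a}{2+2a}\le\frac14 . \tag{3}$$
In particular, $1\le\Lambda\le Q^2$.

**Cutting planes for coarse accuracy:** By (2), a small batch gives a nearly valid cut even when its Euclidean error is large.

> **Algorithm 1: Cut$(h,\varepsilon,\delta)$**
> 1. Set $T=\lceil3d\log(2R_h/\varepsilon)\rceil$, $b=\lceil(2/\varepsilon)\log(T/\delta)\rceil$ and $\Theta_1=\Theta$.
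> 2. For $t=1,\dots,T$:
>    - Let $\theta_t$ be the centroid of $\Theta_t$, and let $\bar g_t$ be the average of $g$ over $b$ samples from $p_{\theta_t}$.
>    - Set $v_t=\bar g_t+\nabla h(\theta_t)$ and $\Theta_{t+1}=\Theta_t\cap\{\theta:\langle v_t,\theta-\theta_t\rangle\le0\}$.
> 3. Find a probability vector $\lambda$ minimizing $\max_{\theta\in\Theta}\sum_t\lambda_t\langle v_t,\theta_t-\theta\rangle$. Return $\sum_t\lambda_t\theta_t$.

**The clipped empirical Fisher model:** Let $\ell(y)=y+y^2/8$ on $[-4,L]$, extended by its tangent lines outside this interval. It is convex, equals $-2$ to the left of $-4$, and satisfies $0\le\ell'\le L$. Given a center $\bar\theta$ and sampled gradients $g_1,\dots,g_n$ at $\bar\theta$, define the convex function
$$M(\theta)=\frac1n\sum_{i=1}^n\ell\big(\langle g_i,\theta-\bar\theta\rangle+h(\theta)-h(\bar\theta)\big). \tag{4}$$
When $h=0$ and no argument is clipped, this is the EFIM Newton model
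$$M(\bar\theta+u)=\langle\bar g,u\rangle+\tfrac18\,u^\top\Big(\tfrac1n\textstyle\sum_ig_ig_i^\top\Big)u .$$

**The recursive trust region:** Minimizing $M$ alone is unsafe, because states absent from the batch may dominate at the new parameter. We therefore add the penalty $P/(16Q)$. Its weight is small, so the resulting fitting problem may be solved $Q$ times less accurately. The price is a damping factor $L$, which is only logarithmic in $Q$.

> **Algorithm 2: RFS$(h,\varepsilon,\delta)$**
> 1. If $\varepsilon\ge1/(\Lambda Q)$, return Cut$(h,\varepsilon,\delta)$.
> 2. Set $\delta'=\delta/(2K+1)$ and $n=\lceil C_0(d+\log(1/\delta'))/\varepsilon\rceil$, with $C_0$ from Theorem 1.
> 3. Set $\theta_0=$ RFS$(h,Q\varepsilon,\delta')$.
> 4. For $k=0,\dots,K-1$:
>    - Build the model $M_k$ in (4) from $n$ fresh samples at $\theta_k$.
>    - Set $\hat\theta_k=$ RFS$(h+16QM_k,\,Q\varepsilon,\,\delta')$, with range bound $\Lambda R_h$.
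>    - Set $\theta_{k+1}=\theta_k+(\hat\theta_k-\theta_k)/L$.
> 5. Return $\theta_K$.

**Practical Considerations.** (1) If $N$ calls are made to a sampler with total variation error $\delta/N$, the failure probability rises by at most $\delta$. (2) Our theorems count sampler calls. The remaining work consists of convex programs and centroids, and the proof also applies to the approximate centroids of Bertsimas and Vempala (2004). (3) The constants of RFS are very large. Algorithm 1 alone has small constants, at the cost of two logarithmic factors multiplying $d/\varepsilon$.

## 4 Convergence Analysis

Theorem 1 controls the model (4), and Theorem 2 turns this into a sample bound. Both use only the following assumption.

**Assumption 1.** $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. A number $R\ge3$ is known such that $|\langle\theta-\theta',g(x)\rangle|\le R$ for all $\theta,\theta'\in\Theta$ and all $x$.

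Throughout, $C$ denotes universal constants and $C_L$ denotes constants depending only on $L$.

### 4.1 Analysis for the Empirical Fisher Model

#### 4.1.1 Model Accuracy Bound

**Theorem 1.** There is a constant $C_0$, depending only on $L$, with the following property. Let $\theta^*$ minimize $P=f+h$ on $\Theta$, and suppose $\Gamma_0:=\operatorname{gap}_h(\bar\theta)\le\Gamma\le1/\Lambda$. If $n\ge C_0(d+\log(1/\delta))/\Gamma$, then with probability at least $1-\delta$:

(i) $M(\theta^*)\le-\Gamma_0/2+\Gamma/16$.

(ii) Every $\theta\in\Theta$ with $P(\theta)-P(\bar\theta)\le\Lambda\Gamma$ satisfies
$$L\Big[P\big(\bar\theta+\tfrac1L(\theta-\bar\theta)\big)-P(\bar\theta)\Big]\le M(\theta)+\Gamma/8 .$$

Part (i) says that the model detects the available descent. Part (ii) says that a damped step realizes any descent the model predicts within the sublevel set.

#### 4.1.2 Proof Sketch of Theorem 1

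**Step 1: Curvature controls noise.** For the random argument $Y$ of $\ell$ in (4), identity (2) bounds $\mathbb E(e^{Y/2}-1)^2$ by a second difference of $e^{P-P(\bar\theta)}$. This is $O(\Lambda\Gamma)$ on the sublevel set.

**Step 2: Uniform deviation.** A standard VC bound would now lose a factor $\log(1/\Gamma)$. Convexity of the index set removes it.

**Lemma 1.** Let $\mathcal W\subset\mathbb R^k$ be compact and convex with $0\in\mathcal W$. Let $z,z_1,\dots,z_n$ be i.i.d. with $\sup_{w\in\mathcal W}\mathbb E\min\{\langle w,z\rangle^2,1\}\le\sigma^2$. Let $\psi:\mathbb R\to[-1,1]$ be nondecreasing and $1$-Lipschitz with $\psi(0)=0$. Put $r=(k+\log(1/\delta))/n$. With probability at least $1-\delta$,
$$\sup_{w\in\mathcal W}\Big|\frac1n\sum_i\psi(\langle w,z_i\rangle)-\mathbb E\psi(\langle w,z\rangle)\Big|\le C(\sigma\sqrt r+r).$$

**Step 3: Unseen states.** After damping by $1/L$, the region $Y>L$ contributes only $O(Le^{-L}\Lambda\Gamma)$. Appendix B gives the full proofs.

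### 4.2 Analysis for the RFS Sample Complexity

#### 4.2.1 Upper and Lower Bounds

**Theorem 2.** Suppose Assumption 1 holds, and let $a,\varepsilon\in(0,1]$ and $\delta\in(0,1/4]$. With probability at least $1-\delta$, RFS$(0,\varepsilon,\delta)$ returns $\hat\theta\in\Theta$ with $f(\hat\theta)-\min_\Theta f\le\varepsilon$. It always makes at most
$$C_a\left(\frac{d+\log(1/\delta)}{\varepsilon}+d\,B^{1+a}\right),\qquad B:=\log R\cdot\log\frac{d\log R}{\delta},$$
sampler calls, where $C_a$ depends only on $a$.

**Theorem 3.** Let $d\ge1$, $R\ge3$, $\varepsilon\le1/40$ and $\delta\le1/4$. There are $\phi,m,\Theta$ satisfying Assumption 1 for which the following holds. Any randomized algorithm that makes at most $N$ calls and, for every $\nu$, is $\varepsilon$-accurate with probability at least $1-\delta$ must have
$$N\ge\frac{d+\log(1/\delta)}{C\varepsilon}\qquad\text{and}\qquad N\ge\frac{d\log(R/22)}{\log(2d)} .$$

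Taking $a=1$, the minimax number of calls is of order $(d+\log(1/\delta))/\varepsilon$, up to universal constants, whenever $\varepsilon\le\min\{1/40,B^{-2}\}$. Theorem 3 is proved in Appendix D.

#### 4.2.2 Proof Sketch of Theorem 2

**Step 1: The base case.**

**Lemma 2.** For $\varepsilon\le1$, Cut$(h,\varepsilon,\delta)$ returns a point with $\operatorname{gap}_h\le\varepsilon$ with probability at least $1-\delta$.

**Step 2: Contraction.**

**Lemma 3.** In the setting of Theorem 1, suppose (i) and (ii) hold. If $\hat\theta\in\Theta$ satisfies $\operatorname{gap}_{h+16QM}(\hat\theta)\le Q\Gamma$, then
$$\operatorname{gap}_h\big(\bar\theta+\tfrac1L(\hat\theta-\bar\theta)\big)\le\big(1-\tfrac1{4L}\big)\Gamma .$$

**Step 3: Summing over the recursion.** Each level multiplies the number of subproblems by $K+1$ and divides the batch size by roughly $Q\gg K$. The batch costs form a geometric series, and there are at most $\varepsilon^{-c}$ base cases. Appendix C gives the full proofs.

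## 5 Extension to Single Markov Chain Transitions

Suppose now that there is no exact sampler, but we have i.i.d. data from $p_{\theta^\circ}$ with $\theta^\circ\in\Theta$. For each $\theta\in\Theta$, suppose we can run a Markov kernel $\mathcal K_\theta$ that preserves $p_\theta$ and has spectral gap at least $\gamma\in(0,1]$:
$$\mathbb E_\theta[q\,(q-\mathcal K_\theta q)]\ge\gamma\operatorname{Var}_\theta(q)\qquad\text{for all }q\in L^2(p_\theta).$$
Reversibility is not required. Replace each sampled gradient by the contrastive divergence statistic $\phi(x)-\phi(x')$ of Hinton (2002), where $x'$ is a fresh data point and $x\sim\mathcal K_\theta(x',\cdot)$.

**Theorem 4.** Suppose Assumption 1 holds with $\phi(x)-\phi(x')$ in place of $g(x)$, and let $\varepsilon\le1$. With probability at least $1-\delta$, the modified Cut$(0,\gamma\varepsilon,\delta)$ produces iterates and weights with
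$$\sum_t\lambda_t\,\mathrm{TV}(p_{\theta_t},p_{\theta^\circ})^2\le\varepsilon .$$
It uses $Tb=\tilde O(d/(\gamma\varepsilon))$ data points and one transition for each. In particular, the mixture $\sum_t\lambda_tp_{\theta_t}$ is within total variation $\sqrt\varepsilon$ of $p_{\theta^\circ}$.

The analyses of ordinary contrastive divergence by Jiang et al. (2018) and Glaser et al. (2024) require the number of transitions per data point to exceed a model-dependent threshold. Theorem 4 uses the same statistic with a different update and has no such threshold. Its proof (Appendix D) uses a change of measure like that of Jarzynski (1997). Functional inequalities play a similar role for score matching in Koehler et al. (2023).

## 6 Conclusion

After clipping and damping, the empirical Fisher matrix is a valid Hessian surrogate for exponential families without any curvature assumption. This determines the number of sampler calls needed for maximum likelihood and maximum entropy fitting, up to universal constants, at all accuracies below an inverse polylogarithmic threshold. Above that threshold, the bounds differ by a polylogarithmic factor in $d$, $R$ and $1/\delta$. We leave open whether the burn-in can be reduced to $O(d\log R)$ and whether the constants can be made practical.

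## Appendix A. Auxiliary Lemmas

We use symmetrization and the following standard facts. The $\xi_i$ are independent uniform signs.

- **(F1)** A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e<2/3$ of its volume (Grünbaum, 1960).
- **(F2)** A one-dimensional marginal of the uniform law on a convex body is log-concave. If its variance is $v>0$, its density is at most $1/\sqrt v$ (Lovász and Vempala, 2007, Section 5).
- **(F3)** If $0\in V\subset\mathbb R^n$ has Euclidean covering numbers $\mathcal N(u)$, then $\mathbb E\sup_{v\in V}|\sum_i\xi_iv_i|\le C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$. For the indicator vectors of halfspaces on $n$ points of $\mathbb R^k$, this expectation is at most $C\sqrt{kn}$ (Vershynin, 2018, Chapter 8).
- **(F4)** Take a separable class of functions bounded by $1$ with variances at most $\sigma^2$. Let $Z$ be the largest absolute deviation of their $n$-sample means from their expectations. With probability at least $1-e^{-u}$, $Z\le2\mathbb EZ+C(\sigma\sqrt{u/n}+u/n)$ (Bousquet, 2002).

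**Lemma 4.** Write $\omega(y)=(e^{y/2}-1)^2$. For all real $y$:

(a) $\ell(y)\le e^y-1$.

(b) $L(e^{y/L}-1)\le\ell(y\wedge L)+\omega(y)/(64\Lambda)$.

(c) $\min\{y^2,1\}\le7\omega(y)$ and $\ell(y)^2e^{y_+/2}\le C_L\,\omega(y)$.

*Proof.* (a) We have $\ell(y)\le2(1+y/4)_+^2-2\le2(e^{y/2}-1)\le e^y-1$.

(b) On $[-4,L]$, the bound $e^u\le1+u+u^2$ for $|u|\le1$ shows that the left side is at most $y+y^2/L\le\ell(y)$. For $y<-4$, the left side is increasing in $y$, so it is at most $\ell(-4)=\ell(y)$. For $y>L$, we have $\ell(L)>0$ and $e^y\le2\omega(y)$, so
$$Le^{y/L}\le Le^{1-L}e^y\le2Le^{1-L}\omega(y)=\omega(y)/(64\Lambda).$$

(c) The first claim follows from $|e^{y/2}-1|\ge(1-e^{-1/2})\min\{|y|,1\}$. For the second, the ratio $\ell(y)^2e^{y_+/2}/\omega(y)$ is continuous away from $0$ and has finite limits at $0$ and $\pm\infty$. ∎

## Appendix B. Proofs for the Empirical Fisher Model

### B.1 Proof of Lemma 1

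Fix $z_1,\dots,z_n$ and define
$$\rho(w)^2=\sum_i\min\{\langle w,z_i\rangle^2,1\},\qquad S=\sup_{w\in\mathcal W}\rho(w)^2 .$$
We first prove that every $\psi$ as in the lemma satisfies
$$\mathbb E_\xi\sup_{w\in\mathcal W}\Big|\sum_i\xi_i\psi(\langle w,z_i\rangle)\Big|\le C\sqrt{kS}. \tag{5}$$
We may assume $S>0$. Volumes are taken in the linear span of $\mathcal W$.

**Step 1: Splitting the sample.** The function $\rho$ is even and subadditive, so $\rho^2\le4S$ on $\mathcal D:=\mathcal W-\mathcal W\supseteq\mathcal W$. Let $W$ be uniform on $\mathcal D$ and put $s_i=\mathbb E\langle W,z_i\rangle^2$. By (F2), $|\langle W,z_i\rangle|\ge\sqrt{s_i}/4$ with probability at least $1/2$. Hence
$$\sum_i\min\{s_i,1\}\le32\,\mathbb E\rho(W)^2\le128S .$$
Call $i$ *heavy* if $s_i>1$ and *light* otherwise.

**Step 2: Heavy indices.** There are at most $128S$ of these. Write $\psi(y)=-1+\int_{-1}^1\mathbf 1\{\psi(y)>u\}\,du$. By monotonicity, each set $\{z:\psi(\langle w,z\rangle)>u\}$ is a halfspace, the empty set or the whole space. By (F3), the heavy indices contribute at most $C\sqrt{kS}$ to (5).

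**Step 3: Light indices.** Define $\rho_0$ like $\rho$, summing over light indices only. For $t\in(0,1]$, we have $\mathbb E\rho_0(tW)^2\le128t^2S$. By Markov's inequality, the set
$$A_t=\{w\in t\mathcal D:\rho_0(w)\le16t\sqrt S\}$$
has at least half the volume of $t\mathcal D$.

Suppose $w_1,\dots,w_N\in\mathcal W$ have pairwise $\rho_0$-distances greater than $32t\sqrt S$. The sets $w_j+A_t$ are then disjoint subsets of $2\mathcal D$, so $N\le2(2/t)^k$.

Since $|\psi(y)-\psi(y')|\le2\min\{|y-y'|,1\}$, the vectors $(\psi(\langle w,z_i\rangle))_{i\text{ light}}$ can be covered by $2(2/t)^k$ Euclidean balls of radius $64t\sqrt S$. These vectors include $0$ and have norm at most $2\sqrt S$. By (F3), the light indices contribute at most
$$C\sqrt S\int_0^1\sqrt{\log\big(2(2/t)^k\big)}\,dt\le C\sqrt{kS}.$$
This proves (5).

**Step 4: Averaging over the sample.** We can write $\min\{y^2,1\}=2(\psi_1(y)-\psi_2(y))$, where $\psi_1(y)=\frac12\min\{y_+^2,1\}$ and $\psi_2(y)=-\psi_1(-y)$. Both functions satisfy the hypotheses on $\psi$. Symmetrization, (5) and Jensen's inequality give
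$$\mathbb ES\le n\sigma^2+C\sqrt{k\,\mathbb ES},\qquad\text{so}\qquad\mathbb ES\le2n\sigma^2+Ck .$$
Applying symmetrization and (5) to $\psi$ now bounds the expected supremum in the lemma by $C(\sigma\sqrt{k/n}+k/n)$. Since $\psi(y)^2\le\min\{y^2,1\}$, (F4) gives the claim. ∎

### B.2 Proof of Theorem 1

Let $z=(g(x),1)\in\mathbb R^{d+1}$ with $x\sim p_{\bar\theta}$. Define
$$\Delta(\theta)=P(\theta)-P(\bar\theta),\qquad w(\theta)=\big(\theta-\bar\theta,\ h(\theta)-h(\bar\theta)\big),\qquad Y_\theta=\langle w(\theta),z\rangle .$$
By (2), $\mathbb Ee^{Y_\theta}=e^{\Delta(\theta)}$. Let $\mathcal S=\{\theta\in\Theta:\Delta(\theta)\le\Lambda\Gamma\}$, which contains $\bar\theta$ and $\theta^*$. Let $\mathcal W$ be the convex hull of $w(\mathcal S)$, which is compact and contains $0$.

**Step 1: Curvature controls noise.** The function $F(w)=\mathbb Ee^{\langle w,z\rangle}$ is convex, so $F\le e^{\Lambda\Gamma}\le1+2\Lambda\Gamma$ on $\mathcal W$.

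Every $(u,s)\in\mathcal W$ has $\bar\theta+u\in\Theta$ and, by convexity of $h$, $s\ge h(\bar\theta+u)-h(\bar\theta)$. Thus $F(u,s)\ge e^{\Delta(\bar\theta+u)}\ge1-\Gamma$. For $w\in\mathcal W$ we also have $w/2\in\mathcal W$, and therefore
$$\mathbb E\,\omega(\langle w,z\rangle)=F(w)-2F(w/2)+1\le4\Lambda\Gamma . \tag{6}$$

**Step 2: Proof of (i).** Put $X=\ell(Y_{\theta^*})$. Lemma 4(a) gives $\mathbb EX\le e^{-\Gamma_0}-1\le-\Gamma_0/2$.

For $0<s\le1/(2L)$, we have $s\,\ell(y)_+\le y_+/2$. Combining $e^u\le1+u+\frac12u^2e^{u_+}$ with Lemma 4(c) and (6) yields
$$\mathbb Ee^{sX}\le\exp\big(s\,\mathbb EX+C_Ls^2\Gamma\big).$$
By Chernoff's bound,
$$\Pr\big(M(\theta^*)>\mathbb EX+\Gamma/16\big)\le\exp\big(-n\Gamma(s/16-C_Ls^2)\big).$$
Take $s=\min\{1/(2L),1/(32C_L)\}$. The right side is at most $\delta/2$ for large enough $C_0$.

**Step 3: Proof of (ii).** Apply Lemma 1 with $k=d+1$ and $\psi(y)=\ell(y\wedge L)/L^2$. By Lemma 4(c) and (6), we may take $\sigma^2=28\Lambda\Gamma$. Also $\ell(y\wedge L)\le\ell(y)$. For large enough $C_0$, with probability at least $1-\delta/2$,
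$$\mathbb E\,\ell(Y_\theta\wedge L)\le M(\theta)+\Gamma/16\qquad\text{for all }\theta\in\mathcal S .$$
For $\theta\in\mathcal S$, put $\theta'=\bar\theta+(\theta-\bar\theta)/L$. Convexity of $h$ gives $Y_{\theta'}\le Y_\theta/L$. Using $u\le e^u-1$, Lemma 4(b) and (6), we obtain
$$L\Delta(\theta')\le L\,\mathbb E\big(e^{Y_\theta/L}-1\big)\le\mathbb E\,\ell(Y_\theta\wedge L)+\Gamma/16\le M(\theta)+\Gamma/8 .\qquad∎$$

## Appendix C. Proofs for the RFS Sample Complexity

### C.1 Proof of Lemma 2

**Step 1: A certificate always exists.** We claim that, for every outcome of the samples,
$$\max_{\theta\in\Theta}\sum_t\lambda_t\langle v_t,\theta_t-\theta\rangle\le\varepsilon/2 . \tag{7}$$
This is immediate if some $v_t=0$. Otherwise, put $s=\varepsilon/(2R_h)$. By (F1),
$$\operatorname{vol}\Theta_{T+1}\le(2/3)^T\operatorname{vol}\Theta<s^d\operatorname{vol}\Theta .$$
For each $\theta\in\Theta$, some point $\theta+s(\theta'-\theta)$ with $\theta'\in\Theta$ is therefore removed by a cut $t$. For that $t$,
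$$\langle v_t,\theta_t-\theta\rangle<s\langle v_t,\theta'-\theta\rangle\le\varepsilon/2 .$$
Thus $\max_\theta\min_t\langle v_t,\theta_t-\theta\rangle\le\varepsilon/2$, and the minimax theorem gives (7).

**Step 2: Every cut is nearly valid.** Fix a minimizer $\theta^*$ of $P$. Conditionally on the past, (2) gives
$$\mathbb E\,e^{b\langle\bar g_t,\theta^*-\theta_t\rangle}=e^{b(f(\theta^*)-f(\theta_t))}.$$
By Markov's inequality and convexity of $h$, except with probability $e^{-b\varepsilon/2}\le\delta/T$,
$$P(\theta_t)-P(\theta^*)\le\langle v_t,\theta_t-\theta^*\rangle+\varepsilon/2 .$$
With probability at least $1-\delta$ this holds for all $t$ at once, so we may average with the data-dependent weights $\lambda_t$. Convexity of $P$ and (7) give the claim. ∎

### C.2 Proof of Lemma 3

Let $\Delta=P-P(\bar\theta)$ and $\Psi=M+\Delta/(16Q)$. Then $\Psi$ is convex, $\Psi(\bar\theta)=0$, and
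$$\Psi(\hat\theta)\le\min_\Theta\Psi+\Gamma/16\le\Gamma/16 .$$

**Step 1: The candidate lies in the sublevel set.** Suppose $\Delta(\hat\theta)>\Lambda\Gamma$. Then some $\theta$ on the segment from $\bar\theta$ to $\hat\theta$ has $\Delta(\theta)=\Lambda\Gamma$, and convexity gives $\Psi(\theta)\le\Gamma/16$. On the other hand, (ii) and $\Delta\ge-\Gamma$ give $M(\theta)\ge-L\Gamma-\Gamma/8$. Since $\Lambda/(16Q)=2L$, we get $\Psi(\theta)\ge(L-1/8)\Gamma$, a contradiction.

**Step 2: Descent.** Since $\Psi(\hat\theta)\le\Psi(\theta^*)+\Gamma/16$ and $\Delta(\theta^*)\le\Delta(\hat\theta)$, we have $M(\hat\theta)\le M(\theta^*)+\Gamma/16$. By (ii) and then (i), the damped point $\theta'=\bar\theta+(\hat\theta-\bar\theta)/L$ satisfies
$$L\Delta(\theta')\le M(\hat\theta)+\Gamma/8\le-\Gamma_0/2+\Gamma/4 .$$
Hence
$$\operatorname{gap}_h(\theta')\le\Big(1-\frac1{2L}\Big)\Gamma_0+\frac\Gamma{4L}\le\Big(1-\frac1{4L}\Big)\Gamma .\qquad∎$$

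### C.3 Proof of Theorem 2

**Step 1: The recursive inputs are admissible.** The function $h+16QM$ is convex and continuously differentiable. The gradient $\nabla M$ is an average of vectors $g_i+\nabla h$, each multiplied by a number in $[0,L]$. So $(1+16QL)R_h\le\Lambda R_h$ is a valid range bound for the new problem.

**Step 2: Correctness.** We prove the guarantee for all $h$ by induction on the recursion depth. Lemma 2 is the base case.

Otherwise $Q\varepsilon<1/\Lambda$. Put $\gamma_k=\max\{\varepsilon,(1-\frac1{4L})^kQ\varepsilon\}$. The first recursive call gives $\operatorname{gap}_h(\theta_0)\le\gamma_0$, except with probability $\delta'$.

Suppose $\operatorname{gap}_h(\theta_k)\le\gamma_k$, and condition on the past. Since $\varepsilon\le\gamma_k\le1/\Lambda$, Theorem 1 applies with $\Gamma=\gamma_k$. The next recursive call uses fresh samples and has accuracy $Q\varepsilon\le Q\gamma_k$. By Lemma 3, $\operatorname{gap}_h(\theta_{k+1})\le\gamma_{k+1}$, except with probability $2\delta'$.

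Finally, $(1-\frac1{4L})^K\le e^{-L}\le1/Q$, so $\gamma_K=\varepsilon$. The total failure probability is at most $(2K+1)\delta'=\delta$.

**Step 3: Samples used for the models.** Put $A=2K+1$. At depth $j$ there are at most $A^j$ calls, each with accuracy $Q^j\varepsilon$ and failure parameter $\delta A^{-j}$. All base cases occur at one depth $J$, and $Q^J\le1/\varepsilon$. Since $A/Q\le1/2$ by (3), the batches cost at most
$$C_L\sum_{j<J}\Big(\frac AQ\Big)^j\,\frac{d+\log(1/\delta)+(j+1)\log A}{\varepsilon}\le C_L\,\frac{d+\log(1/\delta)}{\varepsilon}.$$

**Step 4: Samples used in the base cases.** There are at most $A^J\le\varepsilon^{-c}$ base cases. Each has accuracy in $[1/(\Lambda Q),1]$, failure parameter at least $\delta\varepsilon$, and range bound at most $\Lambda^JR\le R/\varepsilon^2$.

Put $u=\log(e/\varepsilon)$. Each base case then has $T\le C_L\,ud\log R$ and $b\le C_L\,u\log(d\log R/\delta)$. Since $u^2\le C_a\varepsilon^{-c}$ and $2c=a/(1+a)$, their total cost is at most
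$$C_L\,\varepsilon^{-c}u^2dB\le C_a\,d\,\varepsilon^{-a/(1+a)}B\le C_a\,d\big(\varepsilon^{-1}+B^{1+a}\big).$$
The last step is the weighted AM–GM inequality. ∎

## Appendix D. Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3

Take the states $\pm e_1,\dots,\pm e_d$, with $\phi(x)=x$, $m=0$ and $\Theta=[-R/2,R/2]^d$. For $\vartheta\in\Theta$, let $\nu_\vartheta(\{x\})=e^{-\langle\vartheta,x\rangle}/(2d)$. Then
$$f_\vartheta(\theta)=\log\Big(\frac1d\sum_i\cosh(\theta_i-\vartheta_i)\Big),\qquad\min_\Theta f_\vartheta=0 .$$
We may assume that the algorithm makes exactly $N$ calls. Let $\mathbb P_\vartheta$ be the law of its transcript.

**Step 1: Reduction to sign recovery.** Let $\beta=\sqrt{40\varepsilon}\le1$ and $\vartheta\in\{\pm\beta\}^d$. An output coordinate with the wrong sign has $\cosh(\hat\theta_i-\vartheta_i)-1\ge\beta^2/2$. An $\varepsilon$-accurate output therefore has at most a fraction $2(e^\varepsilon-1)/\beta^2\le1/10$ of its signs wrong.

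**Step 2: The term $d/\varepsilon$.** At any query, the response laws under $\vartheta$ and $\vartheta'$ belong to one exponential family. By Taylor's theorem, their KL divergence is at most half the largest variance of $\langle\vartheta-\vartheta',x\rangle$ along the segment joining them.

Let $\vartheta^{(i)}$ be $\vartheta$ with coordinate $i$ flipped. Along the corresponding segment, probabilities change by a factor at most $e^{4\beta}$. The divergence of one response is thus at most $2e^4\beta^2\Pr_\vartheta(x=\pm e_i)$. By the chain rule,
$$\sum_i\mathrm{KL}(\mathbb P_\vartheta\|\mathbb P_{\vartheta^{(i)}})\le2e^4\beta^2N .$$
For uniform $\vartheta$, Assouad's lemma and Pinsker's inequality show that the expected fraction of wrong signs is at least $\frac12\big(1-\sqrt{e^4\beta^2N/d}\big)$. By Step 1, it is at most $\delta+1/10\le0.35$. Hence $N\ge0.09\,d/(40e^4\varepsilon)$.

**Step 3: The term $\log(1/\delta)/\varepsilon$.** For $\vartheta=\pm\beta(1,\dots,1)$, each response has divergence at most $2\beta^2$. By Step 1, the two sets of accurate outputs are disjoint. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-2\beta^2N}$, that is, $N\ge\log(1/(4\delta))/(80\varepsilon)$. Together with Step 2, this proves the first bound.

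**Step 4: The dependence on $R$.** Draw $\vartheta$ uniformly from $\Theta$. By Jensen's inequality, an accurate output satisfies $\cosh(\|\hat\theta-\vartheta\|_1/d)\le e$, so $\|\hat\theta-\vartheta\|_1\le2d$. An $\ell_1$ ball of this radius has volume $(4d)^d/d!\le(4e)^d$.

With its internal randomness fixed, the algorithm has at most $(2d)^N$ possible outputs. Its success probability is therefore at most $(2d)^N(4e/R)^d$. This must exceed $1/2$, which gives $N\log(2d)\ge d\log(R/(8e))\ge d\log(R/22)$. ∎

### D.2 Proof of Theorem 4

Fix $\theta$ and let $q=\sqrt{dp_{\theta^\circ}/dp_\theta}$, so that $\mathbb E_\theta q^2=1$. For $g=\phi(x)-\phi(x')$ the normalizing constants cancel, giving $e^{\langle\theta^\circ-\theta,g\rangle/2}=q(x)/q(x')$. Since $x'$ has density $q^2$ with respect to $p_\theta$,
$$\mathbb E\,e^{\langle\theta^\circ-\theta,g\rangle/2}=\mathbb E_\theta[q\,\mathcal K_\theta q]\le1-\gamma\big(1-(\mathbb E_\theta q)^2\big)\le e^{-\gamma\,\mathrm{TV}(p_\theta,p_{\theta^\circ})^2}.$$
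The last step uses Le Cam's inequality $\mathrm{TV}^2\le1-(\mathbb E_\theta q)^2$.

Apply Markov's inequality to the product over the batch at $\theta_t$. Except with probability $e^{-b\gamma\varepsilon/2}\le\delta/T$,
$$2\gamma\,\mathrm{TV}(p_{\theta_t},p_{\theta^\circ})^2\le\langle v_t,\theta_t-\theta^\circ\rangle+\gamma\varepsilon .$$
The certificate bound (7) is deterministic and holds here with right side $\gamma\varepsilon/2$. A union bound over $t$, followed by averaging with the weights $\lambda_t$, gives $\sum_t\lambda_t\mathrm{TV}(p_{\theta_t},p_{\theta^\circ})^2\le3\varepsilon/4$. The claim for the mixture follows from convexity of total variation and Jensen's inequality. ∎
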